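# Conditional Independence in Uncertainty Theories: A Short Proof of the Graphoid Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Shenoy showed that conditional independence in valuation-based systems (VBS), defined by factorization, is a graphoid. This paper proves that theorem directly from the axioms, with an arbitrary conditioning set in all five properties. The main step is to split one factor of the joint valuation by that factor's own marginal. Contraction then follows by a substitution, and intersection by one combination followed by deletion of variables. The proof needs no calculus of conditionals, and the removal operator enters it through a single equation.

## 1 INTRODUCTION

The formal laws of conditional independence were isolated in probability theory [Dawid 1979, Spohn 1980]. Five of them, namely symmetry, decomposition, weak union, contraction, and intersection, define a graphoid [Pearl and Paz 1987, Pearl 1988]. Shenoy [1992] defined conditional independence in VBS by factorization and stated that it obeys these laws, with a positivity hypothesis for intersection. The proofs were published in [Shenoy 1994].

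Related results are known for several particular calculi [Studený 1993], valuation algebras with division [Kohlas 2003], conditional products [Dawid and Studený 1999], Markov categories [Fritz 2020], and semiring-valued relations [Hannula 2023]. These start from other axioms or definitions. We keep those of [Shenoy 1992].

Where is the difficulty? Contraction and intersection each require two factorizations to be merged, although nothing is known about the factors. The customary remedy is to replace the factors by conditionals of the joint valuation. This calls for rules for combining, marginalizing, and cancelling quotients. Moreover, a valuation may have many identities, so conditionals agree only up to identities that must be tracked. Accordingly, the theorems in [Shenoy 1992] come after eleven rules for removal and an eight-part characterization of conditional independence (Lemmas 2.3 and 3.4 there). Kohlas [2003, 2016] organizes division differently, through semigroups that are unions of groups.

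How can this be avoided? Suppose a valuation factors as $\alpha\oplus\beta$. Split off from $\alpha$ its marginal for the variables shared with $\beta$, and move that marginal over to $\beta$. The second factor has now become a marginal of the whole valuation. This is all we need to know about factorizations, and we never have to identify what remains of $\alpha$.

The paper is arranged as follows. Section 2 lists the axioms we use and proves one lemma on divisibility. Section 3 proves the five properties. Section 4 compares the argument with the earlier one.

## 2 VALUATION-BASED SYSTEMS

Every assumption in this section belongs to the framework of [Shenoy 1992], whose axiom labels we retain.

**Variables and Valuations** Let $\mathcal X$ be a finite set of variables. We write unions of its subsets by juxtaposition, so $rs$ means $r\cup s$. Each valuation has a domain $s\subseteq\mathcal X$, and is then called a valuation *for* $s$. Certain valuations are *normal*. Each domain has at most one *zero* valuation, which is not normal. Certain normal valuations are *positive proper normal*, which we shorten to *positive*.

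**Combination** If $\rho$ and $\sigma$ are valuations for $r$ and $s$, then $\rho\oplus\sigma$ is a valuation for $rs$ (C1), and it is always normal or zero. Combination is associative (C2) and commutative (C3). The result is zero whenever one argument is zero (C4). We use C1–C3 without comment.

**Identity Valuations** An *identity* for a normal valuation $\sigma$ is a normal valuation $\delta$ with the same domain such that $\sigma\oplus\delta=\sigma$. For each $s$, the normal valuations for $s$ have a common identity $\iota_s$. A positive valuation for $s$ has no other identity. The only normal valuation for $\emptyset$ is $\iota_\emptyset$.

**Marginalization** Variables can be deleted from a valuation one at a time, and the order is immaterial (M1, M2). For a valuation $\sigma$ for $s$ and a subset $r\subseteq s$, this defines the *marginal* $\sigma^{\downarrow r}$, a valuation for $r$. Here $\sigma^{\downarrow s}=\sigma$. We write $\sigma^{-x}$ for $\sigma^{\downarrow(s-x)}$. Marginals of normal valuations are normal (M5), and marginals of positive valuations are positive (M6). Two axioms link marginalization to combination.

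(CM1) If $\sigma$ is normal and $\delta$ is an identity for a marginal of $\sigma$, then $\sigma\oplus\delta=\sigma$.

(CM2) If $x$ is contained in the domain of $\sigma$ and disjoint from the domain of $\rho$, then $(\rho\oplus\sigma)^{-x}=\rho\oplus\sigma^{-x}$.

Shenoy states CM2 for one variable, and repeating it gives the form above. To *delete $x$* from an equation means to apply $(\cdot)^{-x}$ to both sides and use CM2.

**Removal** If $\sigma$ and $\rho$ are valuations for $s$ and $r$, then $\sigma\otimes\rho$ is a valuation for $rs$ (R1). We need two further properties, the second being the first equation of Axiom CR.

(R4) If $\mu$ is normal, then $\mu\otimes\mu$ is an identity for $\mu$.

(CR) $(\pi\oplus\theta)\otimes\rho=\pi\oplus(\theta\otimes\rho)$ for all valuations $\pi,\theta,\rho$.

We say that $\mu$ *divides* $\sigma$ if $\sigma=\mu\oplus\lambda$ for some valuation $\lambda$ with the same domain as $\sigma$.

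**Lemma 2.1** (*Divisibility*)[1] Let $\sigma$ be a valuation for $s$, and let $r\subseteq s$.

(i). If $\sigma$ is normal, then $\sigma\oplus\iota_r=\sigma$.

(ii). If $\sigma$ is normal, then $\sigma^{\downarrow r}$ divides $\sigma$.

(iii). If $\sigma$ is normal or zero, then every positive valuation for $s$ divides $\sigma$.

*Proof.* Statement (i) is CM1 with $\delta=\iota_r$. For (ii) and (iii), let $\mu$ be the claimed divisor. It is normal, $\sigma\otimes\mu$ is a valuation for $s$, and two uses of CR give
$$\mu\oplus(\sigma\otimes\mu)=(\sigma\oplus\mu)\otimes\mu=\sigma\oplus(\mu\otimes\mu).$$
By R4, $\mu\otimes\mu$ is an identity for $\mu$. In (ii), the right side is therefore $\sigma$ by CM1. In (iii), positivity forces $\mu\otimes\mu=\iota_s$, so the right side is again $\sigma$ (by C4 if $\sigma$ is zero). ∎

The rest of the proof does not use removal.

---

[1] Statements (i) and (ii) correspond to Lemmas 2.1(i) and 2.3(viii) of [Shenoy 1992]. A cofactor as in (ii) is a *continuer* in the terminology of Shafer [1996]. Cano, Delgado, and Moral [1993] also treat conditional valuations without a division operator.

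## 3 INDEPENDENCE AND CONDITIONAL INDEPENDENCE

Fix a normal valuation $\tau$ for $\mathcal X$. Shenoy also requires $\tau$ to be proper, which we do not need. Write $\tau_s$ for $\tau^{\downarrow s}$. Each $\tau_s$ is normal by M5, and in particular $\tau_\emptyset=\iota_\emptyset$. Throughout this section, $r,s,t,v$ are pairwise disjoint subsets of $\mathcal X$, any of which may be empty.

**Definition 3.1** (*Conditional Independence*) [Shenoy 1992] We write $r\perp s\mid v$ if $\tau_{rsv}=\alpha\oplus\beta$ for some valuation $\alpha$ for $rv$ and some valuation $\beta$ for $sv$. *Independence*, written $r\perp s$, is the case $v=\emptyset$.

The factors are arbitrary valuations, and need not be normal, proper, or positive. The first three properties follow in the usual way.

**Theorem 3.1** (*Symmetry*) If $r\perp s\mid v$, then $s\perp r\mid v$.

*Proof.* Combination is commutative. ∎

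**Theorem 3.2** (*Decomposition*) If $r\perp st\mid v$, then $r\perp s\mid v$.

*Proof.* Let $\tau_{rstv}=\alpha\oplus\beta$, with $\alpha$ for $rv$ and $\beta$ for $stv$. Deleting $t$ gives $\tau_{rsv}=\alpha\oplus\beta^{-t}$. ∎

**Theorem 3.3** (*Weak Union*) If $r\perp st\mid v$, then $r\perp s\mid tv$.

*Proof.* With the same $\alpha$ and $\beta$, Lemma 2.1(i) gives $\tau_{rstv}=(\alpha\oplus\iota_t)\oplus\beta$. These factors have domains $rtv$ and $stv$. ∎

The remaining two properties rest on the following lemma.

**Lemma 3.1** (*Exchange*)[2] If $r\perp s\mid v$, then $\tau_{rsv}=\kappa\oplus\tau_{sv}$ for some valuation $\kappa$ for $rv$.

*Proof.* Let $\tau_{rsv}=\alpha\oplus\beta$, with $\alpha$ for $rv$ and $\beta$ for $sv$. We may assume that $\alpha$ is normal. Indeed, Lemma 2.1(i) applied to $\tau_{rsv}$ lets us replace $\alpha$ by $\alpha\oplus\iota_\emptyset$. This is normal or zero, and C4 excludes zero because $\tau_{rsv}$ is normal.

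Deleting $r$ gives $\tau_{sv}=\alpha^{-r}\oplus\beta$. By Lemma 2.1(ii), $\alpha=\kappa\oplus\alpha^{-r}$ for some $\kappa$ for $rv$. Hence
$$\tau_{rsv}=\kappa\oplus\alpha^{-r}\oplus\beta=\kappa\oplus\tau_{sv}.\qquad∎$$

**Theorem 3.4** (*Contraction*) If $r\perp s\mid v$ and $r\perp t\mid sv$, then $r\perp st\mid v$.

*Proof.* Lemma 3.1, applied to $t\perp r\mid sv$, gives $\tau_{rstv}=\kappa\oplus\tau_{rsv}$ with $\kappa$ for $stv$. Substitute $\tau_{rsv}=\alpha\oplus\beta$, with $\alpha$ for $rv$ and $\beta$ for $sv$. Then $\tau_{rstv}=\alpha\oplus(\beta\oplus\kappa)$, and $\beta\oplus\kappa$ is a valuation for $stv$. ∎

**Theorem 3.5** (*Intersection*)[3] Assume that $\tau_{stv}$ is positive, as it is by M6 whenever $\tau$ is positive. If $r\perp s\mid tv$ and $r\perp t\mid sv$, then $r\perp st\mid v$.

*Proof.* Lemma 3.1, applied to each hypothesis, gives $\alpha$ for $rtv$ and $\beta$ for $rsv$ such that
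$$\alpha\oplus\tau_{stv}=\tau_{rstv}=\beta\oplus\tau_{stv}.\tag{3.1}$$
Deleting $t$ from the second equality gives $\tau_{rsv}=\beta\oplus\tau_{sv}$.

The combination $\tau_t\oplus\tau_{sv}$ is a normal or zero valuation for $stv$. By Lemma 2.1(iii), it equals $\tau_{stv}\oplus\lambda$ for some $\lambda$. Combining the two ends of (3.1) with $\lambda$ gives
$$(\alpha\oplus\tau_t)\oplus\tau_{sv}=\beta\oplus\tau_{sv}\oplus\tau_t=\tau_{rsv}\oplus\tau_t.$$
Now delete $t$ and use Lemma 2.1(i):
$$(\alpha\oplus\tau_t)^{-t}\oplus\tau_{sv}=\tau_{rsv}\oplus\iota_\emptyset=\tau_{rsv}.$$
The factors on the left have domains $rv$ and $sv$, so $r\perp s\mid v$. Since also $r\perp t\mid sv$, Theorem 3.4 gives $r\perp st\mid v$. ∎

Thus conditional independence has the first four properties for every normal $\tau$, and is a graphoid for every positive proper normal $\tau$. Setting $v=\emptyset$ yields Theorems 3.1–3.4 and the decomposition corollary as they are stated in [Shenoy 1992].

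---

[2] The statement is a weak form of Lemma 3.4(vi) of [Shenoy 1992], where $\kappa$ is the conditional $\tau_{rv}\otimes\tau_v$. Leaving $\kappa$ unspecified is what permits the short proof.

[3] Deriving $r\perp s\mid v$ and then contracting is the classical plan in probability theory. A recent version, which fixes a value of $t$, is in [Sargsyan 2026]. Abstract valuations cannot be evaluated at a point, so we combine with $\tau_t$ and delete $t$ instead. For probabilities, it is known that positivity of the marginal for $stv$ suffices [Younes 2024, Proposition 14.5].

## 4 CONCLUSION

We have derived Shenoy's theorem from his axioms through two short lemmas. The proof does not invoke Axioms C6, C7, M3, M4, R2, R3, or MR, nor the second and third equations of Axiom CR.

There are two savings over the route through conditionals.[4] First, that route computes $\tau_{rv}$, $\tau_{sv}$, and $\tau_v$ from a factorization and then cancels $\tau_v$. Lemma 3.1 computes one marginal and cancels nothing, and it replaces the whole list of equivalent characterizations. Second, no two conditionals are ever compared. Hence we need no chain rule, no formula for the marginal of a conditional or of an identity, and no equations that hold only up to identities.

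The argument for Theorems 3.1–3.4 even works where removal is impossible. Take the $[0,1]$-valued functions on finite frames, with marginalization by maximum and with $\rho\oplus\sigma=\max(0,\rho+\sigma-1)$. Call every function normal and none zero, and put $\iota_s=1$. (Uniqueness of the normal valuation for $\emptyset$ fails, but only Theorem 3.5 uses it.) Axioms C1–C4, M1, M2, M5, and CM2 hold. Lemma 2.1(i) is clear, and Lemma 2.1(ii) holds with $\lambda=1+\sigma-\sigma^{\downarrow r}$. So Lemma 3.1 and the four theorems go through unchanged; compare [Vejnarová 2000] on continuous t-norms. Yet for the constant $\mu=\tfrac12$ we have $\mu\oplus\mu=0$, so R4 and CR would give the contradiction
$$\mu=\mu\oplus(\mu\otimes\mu)=\mu\oplus\mu\oplus(1\otimes\mu)=0.$$
The first four laws therefore depend on divisibility by marginals, and not on the rules of removal.

---

[4] This comparison rests on the lemmas stated in [Shenoy 1992, 1993] and on the account of division in [Kohlas 2016]. We have not compared our argument line by line with the proofs printed in [Shenoy 1994] and [Kohlas 2003].
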